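\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Correlation Inequality for Symmetric Convex Sets\\ beyond Subordinate Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric convex events are positively correlated under subordinate Brownian motion. We ask how far this extends among isotropic L\'evy processes in $\R^n$, for events depending on finitely many times. A monotone form of the inequality holds if and only if there is no Gaussian part, the L\'evy measure $\nu$ is unimodal, and $p\mapsto\nu(|x|>1/p)$ is subadditive. This yields a symmetric law on the line which is not a Gaussian mixture and all of whose product powers satisfy the correlation inequality. For the L\'evy density $\min(1,|x|^{-n-\alpha})$, the correlation inequality holds exactly when $\alpha\le1$. It fails whenever $\nu$ is not unimodal, or is nonzero with bounded support.
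\end{abstract}

\noindent\textbf{\small AMS Subject Classification: Primary 60E15; Secondary 60G51, 52A40}

\tableofcontents

\section{Introduction}

\subsection{\normalsize the main results}

Let $\CC_d$ be the class of closed convex sets $A\subseteq\R^d$ with $A=-A$. The Gaussian correlation inequality says that a centered Gaussian vector $Z$ in $\R^d$ satisfies
\begin{align}\label{gci}
\PP(Z\in A\cap B)\ge\PP(Z\in A)\,\PP(Z\in B),\qquad A,B\in\CC_d .
\end{align}
For its proof we rely on Royen \cite{Ro}; see also \cite{LM}. Guan \cite{Gu} stated (\ref{gci}) together with a monotone refinement, and deduced from it the same inequality on the path space of a subordinate Brownian motion. Eskenazis, Nayar and Tkocz \cite{ENT} obtained (\ref{gci}) for products of Gaussian mixtures, that is, of scale mixtures of centered normal laws, and for symmetric stable laws. Both extensions condition on the random variances, apply the Gaussian result, and finish with the Harris--FKG inequality.

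This paper examines whether such a hidden Gaussian structure is needed. We show that it is not when the jumps are at least as heavy as those of the Cauchy process, and that this threshold is sharp.

Let $X=(X_t)_{t\ge0}$ be an isotropic L\'evy process in $\R^n$ with $X_0=0$. For $n=1$, isotropic means symmetric. Then $\E e^{i\langle\xi,X_t\rangle}=e^{-t\Psi(\xi)}$ with
\begin{align}
\Psi(\xi)=\frac a2|\xi|^2+\int(1-\cos\langle\xi,x\rangle)\,\nu(dx),
\end{align}
where $a\ge0$ and the L\'evy measure $\nu$ is invariant under orthogonal maps. We call $\nu$ \emph{unimodal} if $\nu(dx)=j(|x|)dx$ with $j$ nonincreasing on $(0,\infty)$. Put
\begin{align}
h(p)=\nu\{x:\ p|x|>1\},\qquad p\ge0 .
\end{align}
The function $h$ is \emph{subadditive} if $h(p+q)\le h(p)+h(q)$ for all $p,q\ge0$. For the $\alpha$-stable process with $\alpha<2$ we have $h(p)=cp^\alpha$, which is subadditive exactly when $\alpha\le1$.

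A \emph{convex cylinder} is a set of paths $\{\omega:(\omega_{t_1},\dots,\omega_{t_m})\in A_0\}$, where $m$ and the times are arbitrary and $A_0$ is closed, symmetric and convex. Let $(\mathcal F_t)$ be the filtration of $X$ and let $X'$ be an independent copy of $X$. We consider three properties.
\begin{itemize}
\item[(C)] $\PP(X\in A\cap B)\ge\PP(X\in A)\PP(X\in B)$ for all convex cylinders $A,B$.
\item[(M)] For all convex cylinders $A,B$, the function
\[
\psi_t(A,B)=\E\big[\PP(X\in A\mid\mathcal F_t)\,\PP(X\in B\mid\mathcal F_t)\big]
\]
is nondecreasing in $t\ge0$.
\item[(P)] $\PP((X,X)\in K)\ge\PP((X,X')\in K)$ for every convex cylinder $K$ of $\R^{2n}$-valued paths.
\end{itemize}
Property (M) implies (C), because $\psi_0=\PP(X\in A)\PP(X\in B)$ and $\psi_t=\PP(X\in A\cap B)$ for large $t$. For Brownian motion and events depending only on $X_1$, $\psi_t$ is the function $\psi_\lambda$ of \cite{Gu} with $\lambda=t\le 1$. Property (P) says that $(X,X)$ is more peaked than $(X,X')$, and (C) is its special case $K=A\times B$. The two stronger properties can be characterized completely.

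\begin{theorem}\label{T1}
For an isotropic L\'evy process in $\R^n$, $n\ge1$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] Property {\rm(M)} holds.
\item[\rm(ii)] Property {\rm(P)} holds.
\item[\rm(iii)] $a=0$, $\nu$ is unimodal and $h$ is subadditive.
\end{itemize}
\end{theorem}

The proof does not use the Gaussian correlation inequality. For (C) itself we have the following result, where Royen's theorem enters only to allow the Gaussian summands in part (b).

\begin{theorem}\label{T2}
Let $X$ be an isotropic L\'evy process in $\R^n$, $n\ge1$, with any $a\ge0$.
\begin{itemize}
\item[\rm(a)] If {\rm(C)} holds, then $\nu$ is unimodal.
\item[\rm(b)] If $\nu$ is unimodal and $h$ is subadditive, then {\rm(C)} holds for $X$, and for the sum of $X$ and any independent subordinate Brownian motion.
\item[\rm(c)] Suppose that $\nu\ne0$ and $r\,\nu(|x|>r)\to0$ as $r\to\infty$. If {\rm(C)} holds, then $j$ is strictly decreasing on all of $(0,\infty)$. In particular, {\rm(C)} fails if $\nu\ne0$ has bounded support.
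\end{itemize}
\end{theorem}

Thus (C) is equivalent to unimodality of $\nu$ whenever $h$ is subadditive. The tail condition in (c) holds whenever $\E|X_1|<\infty$. Parts (b) and (c) meet at the Cauchy index.

\begin{corollary}\label{C3}
Let $n\ge1$, $a\ge0$ and $\nu(dx)=j(|x|)dx$.
\begin{itemize}
\item[\rm(a)] If $j(r)=\min(1,r^{-n-\alpha})$ with $\alpha>0$, then {\rm(C)} holds if and only if $\alpha\le1$.
\item[\rm(b)] If $0<\alpha<1$, then {\rm(C)} holds for every nonincreasing $j$ with $1\le r^{n+\alpha}j(r)\le(2^\alpha-1)^{-1}$.
\item[\rm(c)] If $1<\alpha<2$ and $\varepsilon>0$, then {\rm(C)} fails for some nonincreasing $j$ with $1\le r^{n+\alpha}j(r)\le1+\varepsilon$.
\end{itemize}
\end{corollary}

The L\'evy density of a subordinate Brownian motion is smooth away from the origin, and strictly decreasing in $|x|$ unless it vanishes. So the processes in (a) are not of that kind. Parts (b) and (c) show that the known inequality for stable processes survives small unimodal perturbations when $\alpha<1$, and can be destroyed by them when $\alpha>1$. We do not obtain a full characterization of (C). In particular, we leave open whether an isotropic L\'evy process with finite mean can satisfy (C) without being a subordinate Brownian motion.

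Lewis and Pritchard \cite{LP1,LP2} constructed measures satisfying (\ref{gci}) in a fixed dimension and studied their tails. Partial extensions of Gaussian covariance inequalities to general product measures are given in \cite{BHS}. To our knowledge, Gaussian mixtures were the only symmetric laws on $\R$ for which all product powers were known to satisfy (\ref{gci}). Section 6 gives others.

The condition on $h$ comes from the study of infinite-mean risks. Arab, Lando and Oliveira \cite{ALO} showed that a nonnegative variable $Y$ is stochastically dominated by convex combinations of independent copies if $\PP(Y>1/p)$ is subadditive in $p$. Chen, Hu, Shneer and Zou \cite{CHSZ} characterized a related majorization property of nonnegative compound Poisson laws, and Liu and Mao \cite{LiM} treat diversification for infinitely divisible laws and L\'evy processes. Ibragimov \cite{Ib} showed that averaging decreases peakedness for stable laws with $\alpha<1$. These results compare scalar weighted sums, as does (\ref{scalar}) below. The passage from such comparisons to convex sets in all dimensions follows an idea of Kanter \cite{Ka}, who proved that peakedness is preserved under products of unimodal measures.

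\subsection{\normalsize outline of the proofs}

\emph{One jump}\ \ Let $\|\cdot\|$ be the gauge of a symmetric convex set in $\R^{2n}$. A jump $x$ shared by two copies of the process leaves the set when $\|(x,x)\|>1$. Since $\|(x,x)\|\le\|(x,0)\|+\|(0,x)\|$, subadditivity of $h$ shows that shared jumps leave the set no faster than unshared ones. This is Lemma \ref{one}.

\emph{Many jumps}\ \ If $\nu$ is unimodal, averaging over all the other jumps turns a symmetric convex set into a limit of mixtures of such sets. The estimate for one jump then determines the sign of the derivative with respect to the proportion of shared jumps. This gives (M) and (P).

\emph{A common shift I}\ \ For the converse we add one random vector $H$ to many increments and require each shifted increment to lie in a convex set. If some shift were better than no shift, this event would push $H$ away from the origin, which (C) forbids. Unimodality follows, and a tilted version excludes bounded jumps.

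\emph{A common shift II}\ \ If $j$ is constant on an interval, small shifts $H$ cost nothing, but they give the admissible jumps a drift. This drift is incompatible with (C) when the weak law of large numbers holds.

\emph{A long past}\ \ After a long time the process is spread almost uniformly on bounded sets. In this limit (M) yields a comparison between $(p+q)X_\tau$ and $pX_\tau+qX'_\tau$. Letting $\tau\to0$ gives the subadditivity of $h$.

\subsection{\normalsize structure of the paper and notations}

Section 2 contains two approximation lemmas. The derivative estimate is proved in Section 3 and the necessary conditions in Section 4. Section 5 proves the results stated above. Product measures, stable laws and exit times are treated in Section 6.

We write $\LL_d$ for the bounded, Borel, even, log-concave functions on $\R^d$. Each of them is maximal at the origin. The closed centered ball of radius $r$ in $\R^d$ is $D_d(r)$, and $\gamma_\varepsilon$ is the centered Gaussian density with covariance $\varepsilon I$. A \emph{symmetric log-concave vector} is a linear image of a random vector with an even log-concave density. A random vector $Z$ is said to satisfy (C) or (P) if the corresponding inequality holds for $Z$ and all closed symmetric convex sets.

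Two standard facts are used throughout. First, marginals of log-concave functions are log-concave \cite{Pr}. Hence, for a symmetric log-concave vector $U$,
\begin{align}\label{prek}
f\in\LL_d\quad\Longrightarrow\quad \E f(U+\cdot)\in\LL_d .
\end{align}
Second, for any L\'evy process with L\'evy measure $\nu$,
\begin{align}\label{small}
\lim_{\tau\to0}\tau^{-1}\E g(X_\tau)=\int g\,d\nu
\end{align}
if $g$ is bounded, Borel, zero near the origin and continuous $\nu$-almost everywhere. This follows from \cite[Corollary 8.9]{Sa} and the portmanteau theorem.

\section{From symmetric convex sets to log-concave functions}

\begin{lemma}\label{func}
Each of {\rm(C)}, {\rm(M)} and {\rm(P)} is unchanged if the indicators of sets in $\CC_d$ are replaced by all functions in $\LL_d$, or by the Schwartz functions in $\LL_d$. The same is true of a comparison $\E f(Z_1)\le\E f(Z_2)$ between two random vectors.
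\end{lemma}

\begin{proof}
The inequalities are linear in each function and are preserved under bounded almost sure convergence. If $C$ is a compact subset of a symmetric convex set, so is the convex hull of $C\cup(-C)$. By inner regularity, the inequalities therefore extend from compact to Borel symmetric convex sets. The formula $f=\int_0^\infty 1_{\{f>c\}}dc$ extends them to $\LL_d$.

Conversely, let $K\in\CC_d$ be compact and nonempty. Then $e^{-k\dist(\cdot,K)}*\gamma_\varepsilon$ is a Schwartz function in $\LL_d$. It tends pointwise to $1_K$ when first $\varepsilon\to0$ and then $k\to\infty$.
\end{proof}

\begin{lemma}\label{mix}
Suppose that $a=0$ and $\nu$ is unimodal. Let $Z=\sum_{i=1}^lT_iV_i$, where the $T_i:\R^n\to\R^d$ are linear and the $V_i$ are independent, with $V_i$ distributed as $X_{\tau_i}$. Then $Z$ is a limit in law of mixtures of symmetric log-concave vectors.
\end{lemma}

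\begin{proof}
We may assume $\nu\ne0$. Replace $\nu$ by the finite measure $\nu_k=\min(j(|x|),k)\,dx$ and call the resulting vector $Z_k$. The characteristic functions show that $Z_k\to Z$ in law. Since $\min(j,k)=\int_0^k1_{\{j>c\}}dc$, the normalized measure $\nu_k$ is a mixture of uniform laws on centered balls. Condition on the numbers of jumps and on the radii of their balls. Then $Z_k$ is zero or a linear image of a uniform vector on a product of balls, so it is symmetric log-concave.
\end{proof}

\section{Derivative estimate for the sharing parameter}

\subsection{\normalsize an inequality for one jump}

For a function $F$ on $\R^n\times\R^n$ with $|F(0)-F(z)|\le C\min(1,|z|^2)$, define
\begin{align}
\mathcal DF=\int\big(F(x,x)-F(x,0)-F(0,x)+F(0,0)\big)\,\nu(dx).
\end{align}

\begin{lemma}\label{one}
Suppose that $h$ is subadditive. If $F\in\LL_{2n}$ is continuous and $F(0)-F(z)\le C\min(1,|z|^2)$, then $\mathcal DF\ge0$.
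\end{lemma}

\begin{proof}
For $0<c<F(0)$, the set $\{F\ge c\}$ is a closed symmetric convex neighborhood of the origin. It is therefore the unit ball of a seminorm $\|\cdot\|_c$, and
\begin{align}\label{layer}
F(0)-F(z)=\int_0^{F(0)}1_{\{\|z\|_c>1\}}\,dc .
\end{align}
Let $d\theta$ be the uniform probability measure on the unit sphere of $\R^n$. We use polar coordinates, the triangle inequality, and the fact that $h$ is nondecreasing and subadditive:
\begin{align*}
\nu\{x:\|(x,x)\|_c>1\}&=\int h\big(\|(\theta,\theta)\|_c\big)\,d\theta\\
&\le\int\Big(h\big(\|(\theta,0)\|_c\big)+h\big(\|(0,\theta)\|_c\big)\Big)\,d\theta\\
&=\nu\{x:\|(x,0)\|_c>1\}+\nu\{x:\|(0,x)\|_c>1\}.
\end{align*}
Integration in $c$ and (\ref{layer}) give
\[
\int\big(F(0)-F(x,x)\big)d\nu\le\int\big(F(0)-F(x,0)\big)d\nu+\int\big(F(0)-F(0,x)\big)d\nu .
\]
All three integrals are finite, so this is the assertion.
\end{proof}

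\subsection{\normalsize sharing an increment}

Fix $0=t_0<t_1<\dots<t_m$. Let $Y=(Y_1,\dots,Y_m)$ with $Y_i=X_{t_i}-X_{t_{i-1}}$, and define $Y'$ from $X'$ in the same way. For $I\subseteq\{1,\dots,m\}$, let $Y^I_i=Y_i$ if $i\in I$ and $Y^I_i=Y'_i$ otherwise. The interpolation below is the usual one for infinitely divisible laws; compare \cite{HPS}.

\begin{proposition}\label{share}
Suppose that $a=0$, $\nu$ is unimodal and $h$ is subadditive. Then for $f\in\LL_{2nm}$ and $I\subseteq J$,
\[
\E f(Y,Y^I)\le\E f(Y,Y^J).
\]
\end{proposition}

\begin{proof}
It suffices to treat $J=I\cup\{l\}$ with $l\notin I$. By Lemma \ref{func} we may take $f$ to be a Schwartz function. Write $f(z)=\int\hat f(\zeta)e^{i\langle\zeta,z\rangle}d\zeta$ and $\tau=t_l-t_{l-1}$.

For $\lambda\in[0,1]$, let $Z^\lambda$ be obtained from $(Y,Y^I)$ by replacing the pair $(Y_l,Y'_l)$ with $(V+V',V+V'')$. Here $V$ is distributed as $X_{\lambda\tau}$, $V'$ and $V''$ are distributed as $X_{(1-\lambda)\tau}$, and the three are independent of each other and of $Y,Y'$. Thus $Z^0$ has the law of $(Y,Y^I)$ and $Z^1$ has the law of $(Y,Y^J)$. If $(\xi,\eta)$ are the components of $\zeta$ corresponding to this pair, then
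\[
\E e^{i\langle\zeta,Z^\lambda\rangle}
=\E e^{i\langle\zeta,Z^0\rangle}\exp\big\{\lambda\tau\big(\Psi(\xi)+\Psi(\eta)-\Psi(\xi+\eta)\big)\big\}.
\]
Let $\iota:\R^{2n}\to\R^{2nm}$ be the inclusion of the pair, and put $F(z)=\E f(Z^\lambda+\iota z)$. This function is even. Since $\Psi(\xi)\le C(1+|\xi|^2)$, we may differentiate under the integral and use Fubini's theorem to get
\begin{align}\label{der}
\frac d{d\lambda}\E f(Z^\lambda)
=\tau\int\hat f(\zeta)\big(\Psi(\xi)+\Psi(\eta)-\Psi(\xi+\eta)\big)\E e^{i\langle\zeta,Z^\lambda\rangle}d\zeta
=\tau\,\mathcal DF .
\end{align}

For a symmetric log-concave vector $U$, put $F_U(z)=\E f(U+\iota z)$. By (\ref{prek}), $F_U\in\LL_{2n}$. Its gradient vanishes at the origin and its second derivatives are bounded by those of $f$. Hence
\[
0\le F_U(0)-F_U(z)\le C_f\min(1,|z|^2)
\]
with $C_f$ independent of $U$, and $\mathcal DF_U\ge0$ by Lemma \ref{one}. By Lemma \ref{mix}, $F$ is a pointwise limit of averages of such functions $F_U$. Fubini's theorem and dominated convergence give $\mathcal DF\ge0$, so the derivative in (\ref{der}) is nonnegative.
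\end{proof}

\section{Necessary conditions from a common shift}

\subsection{\normalsize a shifted and tilted inequality}

For $\theta=0$, the next lemma derives Anderson's inequality \cite{An} from the correlation inequality. Product powers are used to amplify a defect, as in \cite{SSZ}. Inequality (\ref{harge}) in the proof is of the convex/log-concave type studied by Harg\'e \cite{Hg}.

\begin{lemma}\label{amp}
Let $Y$ be a symmetric random vector in $\R^n$ with law $\mu\ne\delta_0$. Suppose that $\mu^{\otimes m}$ satisfies {\rm(C)} for every $m$. Then
\begin{align}\label{tilt}
\E\big[1_K(Y+b)\,e^{\langle\theta,Y\rangle}\big]\le\PP(Y\in K)\;\E e^{\langle\theta,Y\rangle}
\end{align}
for all $K\in\CC_n$, $b\in\R^n$, and all $\theta\in\R^n$ with $\E e^{\langle\theta,Y\rangle}<\infty$.
\end{lemma}

\begin{proof}
Let $Y',Y'',Y_1,Y_2,\dots$ be independent with law $\mu$. The support of $Y'-Y''$ contains $0$ and a nonzero point. Hence there is a linear map $T$ such that the support of $H=T(Y'-Y'')$ contains both $0$ and $b$. Assume $K\neq\emptyset$, fix $k$, and put
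\[
u=e^{-k\dist(\cdot,K)},\qquad
g_\theta(y)=\frac{\E[u(Y+y)e^{\langle\theta,Y\rangle}]}{\E e^{\langle\theta,Y\rangle}},\qquad
W=\prod_{i=1}^mu(Y_i+H).
\]
The function $g_\theta$ is continuous, and $W$ is an even log-concave function of $(Y',Y'',Y_1,\dots,Y_m)$. We apply (C), in the form given by Lemma \ref{func}, to $W$ and the event $\{|H|\le\delta\}$:
\[
\E W\le\E\big[W\mid |H|\le\delta\big]\le\sup_{|y|\le\delta}g_0(y)^m .
\]
Letting $\delta\to0$ gives $\E W\le g_0(0)^m$.

Next put $S=\langle\theta,Y_1+\dots+Y_m\rangle$. Every event $\{\cosh S>c\}$ is the complement of a symmetric convex event. Applying (C) to that convex event and integrating in $c$, we find
\begin{align}\label{harge}
\E[W\cosh S]\le\E W\;\E\cosh S .
\end{align}
By symmetry, $\cosh S$ may be replaced by $e^S$ on both sides. Conditioning on $H$ then gives
\[
\E\,g_\theta(H)^m\le\E W\le g_0(0)^m .
\]
Take $m$-th roots and let $m\to\infty$. As $g_\theta$ is continuous and $b$ lies in the support of $H$, we get $g_\theta(b)\le g_0(0)$. Letting $k\to\infty$ proves (\ref{tilt}).
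\end{proof}

If $X$ satisfies (C) and is not identically zero, the lemma applies to $Y=X_\tau$ for each $\tau>0$, since increments are linear functions of the path.

\subsection{\normalsize unimodality and unbounded jumps}

\begin{proposition}\label{uni}
If $X$ satisfies {\rm(C)}, then $\nu$ is unimodal.
\end{proposition}

\begin{proof}
Assume $\nu\ne0$. Write $x=(x_1,x')\in\R\times\R^{n-1}$; when $n=1$, all conditions on $x'$ are omitted. Let $0<\ell<L$, and apply (\ref{tilt}) with $\theta=0$, $K=[-L,L]\times D_{n-1}(\varepsilon)$ and $b=(-\ell,0)$. By symmetry, the function $G(L)=\PP\big(X_\tau\in(L,\infty)\times D_{n-1}(\varepsilon)\big)$ satisfies
\[
G(L)-G(L+\ell)\le G(L-\ell)-G(L).
\]
Being monotone and midpoint convex, $G$ is convex on $(0,\infty)$. So the measure $-dG$ has a nonincreasing density there.

A Radon measure $M$ on $(0,\infty)$ has a nonincreasing density if and only if $\int\varphi'dM\ge0$ for all nonnegative $\varphi\in C_c^\infty(0,\infty)$. Apply this to $-dG$, divide by $\tau$ and use (\ref{small}). For $n\ge2$ the cylinder $\{|x'|=\varepsilon\}$ is $\nu$-null by isotropy, so we obtain
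\begin{align}\label{needle}
\int\varphi'(x_1)1_{\{|x'|\le\varepsilon\}}\,\nu(dx)\ge0 .
\end{align}
This finishes the proof for $n=1$.

For $n\ge2$, let $\varrho$ be the image of $\nu$ under $x\mapsto|x|$. The average of the integrand in (\ref{needle}) over the sphere of radius $r$, divided by $\varepsilon^{n-1}$, tends to $c_n\varphi'(r)r^{1-n}$ as $\varepsilon\to0$, where $c_n>0$. The convergence is uniform, and for $\varepsilon\le 1$ the averages vanish outside a fixed compact subset of $(0,\infty)$. Thus $\int\varphi'(r)r^{1-n}\varrho(dr)\ge0$. Hence $r^{1-n}\varrho(dr)$ has a nonincreasing density, which means that $\nu$ is unimodal.
\end{proof}

\begin{proposition}\label{bdd}
If $\nu\ne0$ has bounded support, then $X$ does not satisfy {\rm(C)}.
\end{proposition}

\begin{proof}
Suppose that it does. The first coordinate $Z$ of $X$ is then a symmetric L\'evy process satisfying (C). Its L\'evy measure $\nu_1$ is nonzero and has bounded support, and it has no atoms by Proposition \ref{uni}. After scaling, the largest point of its support is $4$. All exponential moments of $Z_\tau$ are finite.

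Let $\theta>0$ and apply (\ref{tilt}) with $K=[-3,3]$, $b=2$ and exponent $-\theta$. Passing to complements and using $\E e^{-\theta Z_\tau}\ge1$, we get
\begin{align}\label{b1}
\PP(|Z_\tau|>3)\le\E\big[e^{-\theta Z_\tau}1_{\{|Z_\tau+2|>3\}}\big]
\le e^{-\theta}\PP(Z_\tau>1)+\E\big[e^{\theta|Z_\tau|}1_{\{Z_\tau<-5\}}\big].
\end{align}
For $|z|>5$ we have $e^{2\theta|z|}\le C_\theta(\cosh2\theta z-1)$. Moreover $\E\cosh2\theta Z_\tau=(\E e^{2\theta Z_1})^\tau=1+O(\tau)$, and $\PP(Z_\tau<-5)=o(\tau)$ by (\ref{small}). By the Cauchy--Schwarz inequality, the last term of (\ref{b1}) is $o(\tau)$. Dividing by $\tau$ and letting $\tau\to0$ gives
\[
0<\nu_1(|z|>3)\le e^{-\theta}\,\nu_1(z>1).
\]
This is false for large $\theta$.
\end{proof}

\subsection{\normalsize flat pieces of the L\'evy density}

\begin{proposition}\label{flat}
Let $\nu(dx)=j(|x|)dx$, where $j$ equals a constant $c>0$ on $(r_1,r_2)$ for some $0<r_1<r_2$. If $r\,\nu(|x|>r)\to0$ as $r\to\infty$, then $X$ does not satisfy {\rm(C)}.
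\end{proposition}

\begin{proof}
Suppose that (C) holds. Put $L=(r_1+r_2)/2$, $\rho=(r_2-r_1)/2$ and $D=D_n(L)$, so that
\begin{align}\label{nest}
D_n(r_1)\subseteq D-y\subseteq D_n(r_2)\qquad\text{for }|y|\le\rho .
\end{align}
Choose $\kappa>0$ with $\beta:=\PP(\rho/2<|\kappa X_1|\le\rho)>0$, and let $\delta=c\rho\vol(D)/4$. For $T>0$ put $H=\kappa(X_{T+1}-X_T)$, which is independent of $\mathcal F_T$. With $\Delta X_s$ denoting the jump at time $s$, define the events
\[
A=\big\{|H|\le\rho,\ \ \Delta X_s+H\in D\text{ for all }s\le T\big\},\qquad B=\{|X_T|\le\delta T\}.
\]

We first check that (C) applies to them. Define $A_k$ like $A$, with the jumps replaced by the $k$ increments of $X$ over the equal subdivision of $[0,T]$. Then $A_k$ is given by a convex cylinder. Along a c\`adl\`ag path, the largest norm of an increment plus $H$ converges to $\max_{s\le T}|\Delta X_s+H|$. On $\{|H|\le\rho\}$ this maximum is almost surely different from $L$, because $\rho<L$ and spheres are $\nu$-null. Hence $1_{A_k}\to1_A$ almost surely, and
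\begin{align}\label{AB}
\PP(A\cap B)\ge\PP(A)\PP(B).
\end{align}

Let $|y|\le\rho$. By (\ref{nest}),
\[
\nu\big((D-y)^c\big)=\nu(|x|>r_1)-c\big(\vol D-\vol D_n(r_1)\big),
\]
which does not depend on $y$. So $\PP(A\mid H=y)=\exp\{-T\nu((D-y)^c)\}$ is positive and does not depend on $y$ either. Consequently
\begin{align}\label{beta}
\PP(|H|>\rho/2\mid A)\ge\beta .
\end{align}

Given $H=y$ and $A$, the L\'evy--It\^o decomposition writes $X_T$ as a sum of two independent terms. The first consists of the Gaussian part and the jumps of size at most $r_1$, and has mean zero. The second is compound Poisson with intensity $Tc\,dx$ on $(D-y)\setminus D_n(r_1)$. The conditional mean of $X_T$ is therefore
\[
Tc\int_{D-y}x\,dx=-Tc\vol(D)\,y,
\]
and its total variance is $O(T)$, uniformly in $y$. For $|y|>\rho/2$ the mean has norm greater than $2\delta T$. Chebyshev's inequality and (\ref{beta}) give
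\[
\limsup_{T\to\infty}\PP(B\mid A)\le1-\beta .
\]

On the other hand, removing the jumps larger than $T$ and using symmetry,
\[
\PP(B^c)\le T\nu(|x|>T)+\frac1{\delta^2T}\Big(na+2\int_0^Tr\,\nu(|x|>r)\,dr\Big)\longrightarrow0 .
\]
This contradicts (\ref{AB}) for large $T$.
\end{proof}

\section{Proofs of the main results}

\subsection{\normalsize a further consequence of monotonicity}

\begin{lemma}\label{past}
If $X$ satisfies {\rm(M)} or {\rm(P)}, then for all $p,q,\tau>0$
\begin{align}\label{scalar}
\PP\big(|pX_\tau+qX'_\tau|\le1\big)\le\PP\big(|(p+q)X_\tau|\le1\big).
\end{align}
\end{lemma}

\begin{proof}
This is a special case of (P). So assume (M), and assume that $X$ is not identically zero. Then (C) holds, and $\nu$ is absolutely continuous by Proposition \ref{uni}. It follows that $\inf_{|\xi|\ge\delta}\Psi(\xi)>0$ for each $\delta>0$. This is clear if $a>0$; otherwise apply the Riemann--Lebesgue lemma to a finite nonzero part of $\nu$.

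Put $z_T=\int_{|\xi|\le1}e^{-T\Psi(\xi)}d\xi$. Since $\Psi$ is continuous and $\Psi(0)=0$, we have $z_T^{-1}\sup_{|\xi|\ge\delta}e^{-T\Psi(\xi)}\to0$ as $T\to\infty$. For a Schwartz function $g$ we have $\E g(X_T)=\int\hat g\,e^{-T\Psi}d\xi$, and therefore
\begin{align}\label{ratio}
\frac{\E g(X_T)}{z_T}\longrightarrow\hat g(0)=(2\pi)^{-n}\int g\,dx,\qquad
\frac{|\E g(X_T)|}{z_T}\le\|\hat g\|_\infty+\|\hat g\|_1 .
\end{align}
The bound holds for all $T$ above a threshold that does not depend on $g$.

Let $Y=X_{T+\tau}-X_T$ and $Y'=X'_{T+\tau}-X'_T$. Put $u=\gamma_\varepsilon$ and $v=1_{D_n(r)}*\gamma_\varepsilon$. By Lemma \ref{func}, (M) applies to the functions $u(X_T+pY)$ and $v(X_T-qY)$ of the path. The inequality $\psi_T\le\psi_{T+\tau}$ reads
\[
\E\big[u(X_T+pY)\,v(X_T-qY')\big]\le\E\big[u(X_T+pY)\,v(X_T-qY)\big].
\]
For $g=u(\cdot+x)v(\cdot-y)$ we have $\int g=(u*v)(x+y)$, and $|\hat g|\le|\hat u|*|\hat v|$ for all $x,y$. Condition on $Y,Y'$, divide by $z_T$, and use (\ref{ratio}) with dominated convergence. This gives
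\[
\E\,(u*v)(pX_\tau+qX'_\tau)\le\E\,(u*v)\big((p+q)X_\tau\big).
\]
Now let $\varepsilon\to0$ and then $r\downarrow1$.
\end{proof}

\subsection{\normalsize proofs of Theorems \ref{T1} and \ref{T2} and Corollary \ref{C3}}

\begin{proof}[Proof of Theorem \ref{T1}]
Assume (iii). Proposition \ref{share} with $I=\emptyset$ and $J=\{1,\dots,m\}$ gives (P). To get (M), let $X^{(t)}_s=X_{s\wedge t}+X'_s-X'_{s\wedge t}$. Given $\mathcal F_t$, the processes $X$ and $X^{(t)}$ are independent and have the same law, so
\[
\psi_t(A,B)=\PP\big((X,X^{(t)})\in A\times B\big).
\]
For $t<t'$, choose a time grid containing $t$, $t'$ and all times on which $A$ and $B$ depend. Proposition \ref{share} with $I=\{i:t_i\le t\}$ and $J=\{i:t_i\le t'\}$ gives $\psi_t\le\psi_{t'}$.

Conversely, assume (i) or (ii). Then (C) holds, so $\nu$ is unimodal by Proposition \ref{uni}, and (\ref{scalar}) holds by Lemma \ref{past}. The L\'evy measure of $pX+qX'$ gives mass $h(p)+h(q)$ to $\{|x|>1\}$, and that of $(p+q)X$ gives it mass $h(p+q)$. Neither charges the unit sphere. Passing to complements in (\ref{scalar}) and using (\ref{small}), we get $h(p+q)\le h(p)+h(q)$.

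Finally, take $p=q=\tau^{-1/2}$ and let $\tau\to0$. By dominated convergence, $\tau\Psi(\tau^{-1/2}\xi)\to a|\xi|^2/2$. For a standard Gaussian vector $G$, (\ref{scalar}) thus yields $\PP(\sqrt{2a}\,|G|\le1)\le\PP(2\sqrt a\,|G|\le1)$. This forces $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part (a) is Proposition \ref{uni}. For (c), a nonincreasing $j$ that is not strictly decreasing is constant on an interval. Proposition \ref{flat} excludes a positive constant, and Proposition \ref{bdd} excludes the constant zero.

For (b), fix a time grid. The increments of the process in question have the law of $Y+G^\sigma$. Here $Y$ is the vector of increments of the jump part of $X$, and $G^\sigma=(\sqrt{\sigma_i}\,G_i)_{i\le m}$, where the $G_i$ are standard Gaussian vectors and the $\sigma_i$ are nonnegative random variables. The variables $Y,G_1,\dots,G_m,\sigma_1,\dots,\sigma_m$ are independent.

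Let $u,v\in\LL_{nm}$ be Schwartz functions, and put $\bar u=\E u(Y+\cdot)$ and $\bar v=\E v(Y+\cdot)$. Fix a value $s$ of $\sigma$. By (\ref{prek}), the function $(y,y')\mapsto\E[u(y+G^s)v(y'+G^s)]$ lies in $\LL_{2nm}$. Proposition \ref{share} gives
\[
\E\big[u(Y+G^s)v(Y+G^s)\big]\ge\E\big[u(Y+G^s)v(Y'+G^s)\big]=\E\big[\bar u(G^s)\bar v(G^s)\big].
\]
By Lemma \ref{mix} and (\ref{prek}), $\bar u$ and $\bar v$ are bounded pointwise limits of averages of functions in $\LL_{nm}$. Royen's theorem (\ref{gci}) and Lemma \ref{func} therefore bound the right side from below by $\E\bar u(G^s)\,\E\bar v(G^s)$.

For $w\in\LL_{nm}$, (\ref{prek}) gives $\E w(G^s+z)\le\E w(G^s)$ for all $z$. Increasing $s_i$ amounts to adding an independent vector, so $\E w(G^s)$ is nonincreasing in each $s_i$. The same is then true of $\E\bar u(G^s)$ and $\E\bar v(G^s)$. By Harris' inequality \cite{Ha}, bounded coordinatewise nonincreasing functions of independent real variables are positively correlated. Averaging over $\sigma$ gives
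\[
\E\big[u(Y+G^\sigma)v(Y+G^\sigma)\big]\ge\E u(Y+G^\sigma)\;\E v(Y+G^\sigma),
\]
and (C) follows from Lemma \ref{func}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
If $\omega_n$ is the area of the unit sphere in $\R^n$, then
\begin{align}\label{hint}
h(p)=\omega_n\int_0^ps^{-n-1}j(1/s)\,ds .
\end{align}

(a) For $\alpha\le1$ the integrand $\min(s^{-n-1},s^{\alpha-1})$ is nonincreasing. So $h$ is concave, hence subadditive, and Theorem \ref{T2}(b) applies. For $\alpha>1$, Proposition \ref{flat} applies.

(b) Let $0\le p\le q$. By (\ref{hint}) and the concavity of $s^\alpha$,
\[
h(p+q)-h(q)\le\frac{\omega_n}{\alpha}\cdot\frac{(p+q)^\alpha-q^\alpha}{2^\alpha-1}\le\frac{\omega_n}\alpha\,p^\alpha\le h(p).
\]
Again Theorem \ref{T2}(b) applies.

(c) Take $j=1$ on $[1,(1+\varepsilon)^{1/(n+\alpha)}]$ and $j(r)=r^{-n-\alpha}$ elsewhere, and use Proposition \ref{flat}.
\end{proof}

\section{Some applications}

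\subsection{\normalsize product measures}

A symmetric law on $\R$ is unimodal if it is a mixture of uniform laws on intervals $[-r,r]$, $r\ge0$. Equivalently, its restriction to $(0,\infty)$ has a nonincreasing density. Theorem \ref{T1} has the following counterpart for independent coordinates.

\begin{theorem}\label{prod}
Let $V,V'$ be independent with a symmetric law $\mu$ on $\R$. Then $\mu^{\otimes m}$ satisfies {\rm(P)} for every $m$ if and only if $\mu$ is unimodal and
\begin{align}\label{div}
\PP\big(|\theta V+(1-\theta)V'|\le r\big)\le\PP(|V|\le r),\qquad\theta\in[0,1],\ r\ge0 .
\end{align}
In that case every $\mu^{\otimes m}$ satisfies the correlation inequality {\rm(\ref{gci})}.
\end{theorem}

\begin{proof}
We may assume $\mu\ne\delta_0$. Property (P) contains both (\ref{div}) and (C). If it holds for every $m$, Lemma \ref{amp} shows that $\mu((L,\infty))$ is convex in $L>0$, as in the proof of Proposition \ref{uni}. So $\mu$ is unimodal.

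For the converse, note first that (\ref{div}) extends to all real $\theta$. Indeed, if $\theta>1$, unimodality gives $\PP(|\theta V+b|\le r)\le\PP(|\theta V|\le r)\le\PP(|V|\le r)$ for every $b$. If $\theta<0$, exchange $V$ and $V'$.

Let $K\in\CC_2$ be compact with nonempty interior, and let $r>0$ be the largest number with $(r,r)\in K$. A supporting line at $(r,r)$ gives $K\subseteq\{|\theta x+(1-\theta)y|\le r\}$ for some real $\theta$. Hence
\[
\PP((V,V')\in K)\le\PP(|V|\le r)=\PP((V,V)\in K).
\]
By monotone approximation this holds for all $K\in\CC_2$. By Lemma \ref{func}, $\E F(V,V')\le\E F(V,V)$ for all $F\in\LL_2$.

For general $m$ we use Kanter's argument \cite{Ka} and replace the pairs $(V_i,V_i')$ by $(V_i,V_i)$ one at a time. At each step the other pairs form a mixture of symmetric log-concave vectors. By (\ref{prek}), integrating the indicator of a set in $\CC_{2m}$ over them leaves an average of functions in $\LL_2$. So no step decreases the probability of the set.
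\end{proof}

\begin{corollary}
There is a symmetric law $\mu$ on $\R$ such that every $\mu^{\otimes m}$ satisfies {\rm(\ref{gci})} and $\mu$ is not a Gaussian mixture, even if variance zero is allowed.
\end{corollary}

\begin{proof}
Let $\mu$ be the compound Poisson law with L\'evy density $g(x)=\min(1,x^{-2})$. Its powers satisfy (\ref{gci}) by Corollary \ref{C3}(a). Away from the origin, $\mu$ has the density $e^{-4}\sum_{k\ge1}g^{*k}/k!$. For $k\ge2$, the derivative $g'*g^{*(k-1)}$ of $g^{*k}$ is continuous and bounded by $2\cdot4^{k-1}$. Thus the terms with $k\ge2$ sum to a $C^1$ function, and the density keeps the corner of $g$ at $1$. The density of a Gaussian mixture is smooth away from the origin.
\end{proof}

\subsection{\normalsize stable laws and exit times}

\begin{corollary}
A symmetric $\alpha$-stable vector $Z$ in $\R^d$, not identically zero, satisfies {\rm(P)} if and only if $\alpha\le1$.
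\end{corollary}

\begin{proof}
Let $\alpha\le1$. By Theorem \ref{T1} with $n=1$, a vector of independent standard symmetric $\alpha$-stable variables satisfies (P). The property passes to linear images, and to limits in law by Lemma \ref{func}. Approximating the spectral measure of $Z$ by finitely supported measures exhibits $Z$ as such a limit.

Let $\alpha>1$. Then $Z+Z'$ has the law of $2^{1/\alpha}Z$, and $2^{1/\alpha}<2$. So (P) fails for $K=\{(x,y):|x+y|\le r\}$ with a suitable $r$.
\end{proof}

The case $K=A\times B$ of this corollary is known from \cite{ENT}, where it is deduced from Royen's theorem. For $\alpha\le1$ the proof here does not depend on that theorem. It covers the multivariate Cauchy law, whose correlation inequality is equivalent to the one on a hemisphere studied by Memarian \cite{Me}; see \cite[Corollary 17]{ENT}.

Finally, the argument for the spectral gap inequality in \cite{Gu} carries over to all processes of Theorem \ref{T2}(b). For $A\in\CC_n$, the event $E_t(A)=\{X_s\in A\text{ for all }s\le t\}$ is a decreasing limit of convex cylinders, by right continuity. Hence
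\[
\PP(E_t(A\cap B))\ge\PP(E_t(A))\,\PP(E_t(B)),\qquad A,B\in\CC_n .
\]
The exit rates $\lambda(A)=\limsup_{t\to\infty}\big(-t^{-1}\ln\PP(E_t(A))\big)$ therefore satisfy $\lambda(A\cap B)\le\lambda(A)+\lambda(B)$.

\end{document}
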